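# Layer-wise Learning Rates in Linear Networks: A Short Proof of the Test-Loss Formulas

Claude

*Autonomous unpublished manuscript*

## Abstract

Pang et al. (2026) derived formulas for the test loss of two-layer and three-layer linear networks after one and two gradient steps with layer-wise learning rates. We give a short, self-contained proof of their main theorem. In suitable coordinates, their signal-only dynamics is a $2\times2$ linear recurrence. Solving it yields one identity that covers both architectures and any number of steps. A second observation shows that the two-layer formulas match the true loss to $O(1/h)$ at width $h$, over the whole original range of learning rates. This improves the original two-step error $O(h^{-1/2})$ and is sharp. We also recover the transition from unequal to equal optimal learning rates, and for two layers we prove it for the true loss.

## 1 Introduction

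When two layers share a fixed learning-rate budget, the best division of the budget can depend on the number of training steps. Pang et al. (2026), cited below as [P], exhibit this effect in linear networks with random orthogonal initialization. Equal rates are a poor choice for one step, but they are locally optimal for two. Their main theorem [P, Theorem 5.3] gives explicit test losses for the two-layer network. A companion result [P, Theorem 5.5] treats three layers.

The main theorem has two parts. It evaluates the loss exactly along a *signal-only* trajectory, which keeps just the label-dependent part of each gradient. It then transfers the result to gradient descent (GD), with error $O(h^{-1})$ after one step and $O(h^{-1/2})$ after two [P, Lemma 5.2]. The printed equalities suppress these errors, which cannot be removed (Section 6).

The original proof works case by case. Each one-step loss is expanded into 24 traces, and each two-step loss needs a separate calculation. The error bound introduces a third trajectory and compares matrix expansions with 25 and 16 terms.

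This paper proves both parts without those expansions and without using any result of [P]. The contributions are:

- **One calculation for all the formulas.** A single product of two binomials gives the signal-only loss for both networks at every step (Proposition 5.1).
- **A shorter and stronger error bound.** The gap to GD is $1/h$ times a polynomial with bounded coefficients (Lemma 5.2). No gradient-norm analysis or intermediate trajectory is needed.
- **Balance for the true loss.** For two layers, equal rates are the unique best division of the budget after any fixed number $t\ge2$ of GD steps, throughout the range of exponents in [P], once the width is large (Corollary 5.4).

The whole proof of the main theorem consists of the rescaling in Section 3 and Appendices B.1 and B.2. The remaining arguments concern its consequences and sharpness.

## 2 Related Work

### 2.1 Finite-step Analysis of Learning Rates

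The closest work is [P], which contains the only earlier proof known to us. The model, the signal-only trajectory, the four loss formulas and the balancing phenomenon are due to those authors. Their Appendix D.2 already writes the two-step, two-layer product as a sum of three matrices, which is a special case of our identity (5). Their Lemma D.1 computes Haar moments by the classical sign-change argument that we also use.

Hayou (2025) proves learning-rate transfer in linear networks by treating the finite-step loss as a polynomial in the learning rate. Our error bound takes the same viewpoint and treats $h^{-1/2}$ as one more variable.

### 2.2 Early Dynamics from Small Initialization

Saxe et al. (2014) describe linear networks through coupled pairs of modes adapted to the target. Near the origin, GD on a factorized model follows its linearization, which is a power iteration. This is the *spectral phase* of Stöger and Soltanolkotabi (2021), extended to asymmetric factorizations by Soltanolkotabi et al. (2023). After rescaling, the signal-only trajectory is such a linearization. What we add is that orthogonality makes its loss computable in one step, for both networks at once.

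## 3 Preliminaries and Setup

**Notation.** We write $\|\cdot\|_F$ for the Frobenius norm and $I$ for an identity matrix. The width, input dimension and sample size all equal $h$. Throughout, $\varepsilon=h^{-1/2}$.

**Networks and data.** We use the model of [P]. The two students and their teachers are
$$
\text{two layers: }\ \tfrac1h\,x^\top W_1W_2\ \text{ and }\ x^\top M;\qquad
\text{three layers: }\ \tfrac1{\sqrt h}\,x^\top W_1W_2a\ \text{ and }\ x^\top\beta^*.
$$
The initial weights $W_1^0,W_2^0$ and the matrix $\sqrt h\,M$ are Haar orthogonal $h\times h$ matrices. The vectors $a,\beta^*$ are uniform on the unit sphere. All of these are independent. The data matrix satisfies $X^\top X=hI$.

**Training procedure.** The training loss is $1/(2h)$ times the total squared error on $X$. GD updates $W_1$ and $W_2$ simultaneously with rates $\eta_1,\eta_2\ge0$, and $a$ stays fixed. The test loss $L_t$ is the squared error after $t$ steps, averaged over the initialization, the teacher and $x\sim\mathcal N(0,I)$.

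**A common form.** Use the following dictionary.

| | $k$ | $U$ | $V$ | $Q$ | $\lambda_i=\varepsilon\eta_i/k$ |
|---|---|---|---|---|---|
| two layers | $h$ | $W_1$ | $W_2$ | $\sqrt h\,M$ | $\eta_i/h^{3/2}$ |
| three layers | $1$ | $W_1$ | $W_2a$ | $\beta^*$ | $\eta_i/h^{1/2}$ |

In both cases $Q$ and $V_0$ are $h\times k$ matrices with orthonormal columns, and $U_0$ is Haar and independent of them. Since $X^\top X=hI$, the training loss is $\frac1{2k}\|\varepsilon UV-Q\|_F^2$. Differentiating, and using $a^\top a=1$ for three layers, gives
$$
U_{t+1}=U_t+\lambda_1(Q-\varepsilon U_tV_t)V_t^\top,\qquad
V_{t+1}=V_t+\lambda_2U_t^\top(Q-\varepsilon U_tV_t).\tag{1}
$$
The signal-only trajectory of [P] starts from the same point and omits the terms containing $\varepsilon$:
$$
\widetilde U_{t+1}=\widetilde U_t+\lambda_1Q\widetilde V_t^\top,\qquad
\widetilde V_{t+1}=\widetilde V_t+\lambda_2\widetilde U_t^\top Q.\tag{2}
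$$
The two test losses are
$$
L_t=\tfrac1k\,\mathbb E\|\varepsilon U_tV_t-Q\|_F^2,\qquad
\widetilde L_t=\tfrac1k\,\mathbb E\|\varepsilon\widetilde U_t\widetilde V_t-Q\|_F^2.
$$
Finally, put $s=\lambda_1+\lambda_2$, $p=\lambda_1\lambda_2$ and $R=Q^\top U_0V_0$.

## 4 Overview of Main Results: One Recurrence for Both Networks

**The signal-only dynamics is linear.** The pair $(\widetilde U_t^\top Q,\widetilde V_t)$ evolves by the scalar matrix $\left(\begin{smallmatrix}1&\lambda_1\\ \lambda_2&1\end{smallmatrix}\right)$. Hence $Q^\top\widetilde U_t\widetilde V_t$ is always a combination of $I$, $R$ and $R^\top$. The loss therefore involves only first and second moments of $R$.

**The error carries two factors of $\varepsilon$.** One comes from the difference between (1) and (2). The other multiplies $UV$ inside the loss. Together they give $1/h$.

**Balancing is a question about one variable.** A fixed budget fixes $s$, and equal rates maximize $p$. The sign of $\partial_p\widetilde L_t$ thus decides whether equal rates are locally best or locally worst.

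## 5 Main Results

Statements 5.2–5.6 are numbered to match their counterparts in [P].

### 5.1 The Signal-only Loss and Its Error

Define polynomials in $p$ by
$$
(c_0,d_0)=(1,0),\qquad c_{t+1}=c_t+p\,d_t,\qquad d_{t+1}=c_t+d_t.
$$
In particular, $(c_1,d_1)=(1,1)$ and $(c_2,d_2)=(1+p,2)$.

**Proposition 5.1.** *For both networks and all $h,t,\eta_1,\eta_2$, writing $c=c_t$ and $d=d_t$,*
$$
\widetilde L_t=(\varepsilon s\,cd-1)^2+\frac{k(c^4+d^4p^2)+2c^2d^2p+(h-k)c^2}{h^2}.\tag{3}
$$

**Lemma 5.2.** *For both networks,*
$$
L_t-\widetilde L_t=\frac{r_t(\lambda_1,\lambda_2)}h,
$$
*where $r_t$ is a polynomial without constant term whose degree and coefficients are bounded in terms of $t$ alone. Hence $|L_t-\widetilde L_t|\le C_{t,K}\,s/h$ whenever $\lambda_1,\lambda_2\le K$.*

The proofs are in Appendices B.1 and B.2.

### 5.2 Test Loss and Layer-wise Learning Rates

In the corollaries, losses are restricted to the segment $\eta_1+\eta_2=2\eta$, where $\eta=h^\alpha$. We call its midpoint the *balanced point*.

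#### 5.2.1 Two-layer Networks

**Theorem 5.3 (main theorem).** *For the two-layer network,*
$$
\begin{aligned}
\widetilde L_1&=\Big(\frac{\eta_1+\eta_2}{h^2}-1\Big)^2+\frac1h+\frac{2\eta_1\eta_2}{h^5}+\frac{\eta_1^2\eta_2^2}{h^7},\\
\widetilde L_2&=\Big(\frac{2(\eta_1+\eta_2)(h^3+\eta_1\eta_2)}{h^5}-1\Big)^2+\frac1h\Big(1+\frac{\eta_1\eta_2}{h^3}\Big)^4\\
&\qquad+\frac{16\eta_1^2\eta_2^2}{h^7}+\frac{8\eta_1\eta_2}{h^5}\Big(1+\frac{\eta_1\eta_2}{h^3}\Big)^2.
\end{aligned}
$$
*If $\eta_1,\eta_2\le Kh^{3/2}$, then $|L_t-\widetilde L_t|\le C_K/h$ for $t=1,2$ and every $h$.*

*Proof.* In (3), put $k=h$, $\varepsilon s=(\eta_1+\eta_2)/h^2$ and $p=\eta_1\eta_2/h^3$. The error bound is Lemma 5.2. $\square$

For $1<\alpha\le\frac32$ and real $h\ge1$, define
$$
\Phi(h)=\theta\,h^{1-\alpha}+16h^{\alpha-2}+2h^{-\alpha}+8h^{\alpha-3}+6h^{3\alpha-6}-2,
$$
where $\theta=(1+h^{2\alpha-3})^3+8h^{4\alpha-6}$.

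**Corollary 5.4.** *For the two-layer network:*

1. *For every $h$ and $\eta>0$, the balanced point is a strict local maximum of both $\widetilde L_1$ and $L_1$.*
2. *For $1<\alpha\le\frac32$, the function $\Phi$ has a unique root $h^*>1$. If $h>h^*$, the balanced point is a strict local minimum of $\widetilde L_2$.*
3. *For every $t\ge2$ and $K>0$ there is a constant $C$ such that, whenever $Ch\le\eta\le Kh^{3/2}$, the balanced point is the unique global minimizer of $L_t$ on the segment. In particular, this holds for each $1<\alpha\le\frac32$ and all large $h$.*

The proof is in Appendix C.1.

**The width threshold.** For $\alpha<\frac32$, the equation $\Phi=0$ is the one in [P], with their factor $1+o(1)$ made explicit as $\theta$. For $\alpha=\frac32$, the condition $\Phi<0$ reads $\sqrt h>16+8/h$. For integers this is exactly their condition $h>256$.

**The true loss.** A bound on $|L_t-\widetilde L_t|$ alone does not transfer a local minimum from one loss to the other. The polynomial form of Lemma 5.2 is what makes part 3 possible.

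#### 5.2.2 Three-layer Networks

**Theorem 5.5.** *For the three-layer network and all learning rates,*
$$
\begin{aligned}
\widetilde L_1&=\Big(\frac{\eta_1+\eta_2}{h}-1\Big)^2+\frac1h+\frac{2\eta_1\eta_2}{h^3}+\frac{\eta_1^2\eta_2^2}{h^4},\\
\widetilde L_2&=\Big(\frac{2(\eta_1+\eta_2)(h+\eta_1\eta_2)}{h^2}-1\Big)^2+\frac1h+\frac{2\eta_1\eta_2}{h^2}+\frac{10\eta_1\eta_2+\eta_1^2\eta_2^2}{h^3}\\
&\qquad+\frac{37\eta_1^2\eta_2^2}{h^4}+\frac{12\eta_1^3\eta_2^3}{h^5}+\frac{\eta_1^4\eta_2^4}{h^6}.
\end{aligned}
$$
*If $\eta_1,\eta_2\le K\sqrt h$, then $|L_t-\widetilde L_t|\le C_K/h$ for $t=1,2$.*

*Proof.* In (3), put $k=1$, $\varepsilon s=(\eta_1+\eta_2)/h$ and $p=\eta_1\eta_2/h$. The numerator becomes $hc^2+(c^2+d^2p)^2-c^2$. For $t=1$ it equals $h+2p+p^2$. For $t=2$ it equals $h(1+p)^2+10p+37p^2+12p^3+p^4$. The error bound is Lemma 5.2. $\square$

These signal-only identities are what Appendices D.4 and D.5 of [P] compute. That paper gives no three-layer bound on the loss gap.

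**Corollary 5.6.** *For the three-layer network, the balanced point is a strict local maximum of $\widetilde L_1$. For $0<\alpha<\frac23$, it is a strict local minimum of $\widetilde L_2$ once $h$ exceeds the unique root of*
$$
\Psi(h)=32h^{3\alpha-2}+34h^{\alpha-1}+74h^{\alpha-2}+2h^{-\alpha}+10h^{-\alpha-1}+36h^{3\alpha-3}+4h^{5\alpha-4}-8.
$$

The proof is in Appendix C.2.

**Two small corrections.** The coefficient $34$ appears as $33$ in [P], where a factor $2$ is lost in differentiating $\eta_1^2\eta_2^2/h^3$. The endpoint $\alpha=\frac23$ in their statement must also be excluded, since there $\Psi>24$ for all $h$.

## 6 Discussion

**An exactly solvable case.** Take $\eta_2=0$. Then $V_t=V_0$, and each step of (1) multiplies the residual $Q-\varepsilon U_tV_0$ by $1-\varepsilon\lambda_1$. Since $\mathbb ER=0$, we have $L_0=1+\varepsilon^2$. Also $p=0$, so $(c_t,d_t)=(1,t)$. Thus, for both networks,
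$$
L_t=(1+\varepsilon^2)(1-\varepsilon\lambda_1)^{2t},\qquad
\widetilde L_t=(1-t\varepsilon\lambda_1)^2+\varepsilon^2.
$$

**Sharpness of the main theorem.** At $\lambda_1=1$ we get $L_2-\widetilde L_2=2/h+O(h^{-3/2})$. So the equality printed in [P, Theorem 5.3] is not literally true for GD, and the error $O(1/h)$ in Theorem 5.3 has the best possible order.

**The three-layer range.** For three layers with $\eta_1=h$, we get $L_2=0$ but $\widetilde L_2=1+1/h$. On the full range $\eta_i=O(h)$ allowed in [P, Theorem 5.5], the formulas must therefore be read as statements about the signal-only trajectory.

## 7 Conclusion

The four loss formulas of Pang et al. are special cases of one identity, obtained by solving a $2\times2$ recurrence. Their accuracy for gradient descent follows from counting powers of $h^{-1/2}$. The same two facts show that equal learning rates minimize the true two-layer loss after any fixed number $t\ge2$ of steps, in the range of Corollary 5.4.

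# Appendix

## A Limitations

The argument uses orthogonality and does not cover the Gaussian variants in Appendix E of [P]. The constants in Lemma 5.2 and Corollary 5.4(3) depend on $t$, and we have not computed them. As in the proofs of [P], the explicit width thresholds and the three-layer balancing statement concern the signal-only loss.

## B Proof of the Main Theorem

### B.1 Proof of Proposition 5.1

**The recurrence.** Let $P_t=\widetilde U_t^\top Q$. Since $Q^\top Q=I$, equation (2) gives
$$
P_{t+1}=P_t+\lambda_1\widetilde V_t,\qquad \widetilde V_{t+1}=\widetilde V_t+\lambda_2P_t.
$$
By induction on $t$,
$$
P_t=cP_0+d\lambda_1V_0,\qquad \widetilde V_t=cV_0+d\lambda_2P_0.\tag{4}
$$
We have $P_0^\top P_0=V_0^\top V_0=I$ and $P_0^\top V_0=R$. Therefore
$$
Q^\top\widetilde U_t\widetilde V_t=P_t^\top\widetilde V_t=s\,cd\,I+c^2R+d^2p\,R^\top.\tag{5}
$$

**The complement of the target.** Let $\Pi=I-QQ^\top$, which is zero for two layers. Since $\Pi Q=0$, equation (2) gives $\Pi\widetilde U_t=\Pi U_0$. Since $U_0P_0=Q$, equation (4) then gives $\Pi\widetilde U_t\widetilde V_t=c\,\Pi U_0V_0$. This matrix has squared norm $c^2(k-\|R\|_F^2)$. By Pythagoras,
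$$
\|\varepsilon\widetilde U_t\widetilde V_t-Q\|_F^2
=\big\|(\varepsilon s\,cd-1)I+\varepsilon c^2R+\varepsilon d^2p\,R^\top\big\|_F^2+\varepsilon^2c^2\big(k-\|R\|_F^2\big).\tag{6}
$$

**The expectation.** Condition on $Q$ and $V_0$, and complete each to an orthogonal matrix. By invariance of Haar measure, $R$ is the upper-left $k\times k$ block of a Haar matrix $O$.

Negating row $i$ of $O$ preserves its law. Hence $\mathbb EO_{ij}=0$ for all $j$, and $\mathbb E\,O_{ij}O_{ji}=0$ for $j\ne i$. Each row is a unit vector with exchangeable entries, so $\mathbb EO_{ij}^2=1/h$. It follows that
$$
\mathbb ER=0,\qquad \mathbb E\|R\|_F^2=k^2/h,\qquad \mathbb E\operatorname{tr}(R^2)=k/h.
$$
Thus, for real $u,v,w$,
$$
\tfrac1k\,\mathbb E\|uI+vR+wR^\top\|_F^2=u^2+\frac{k(v^2+w^2)+2vw}{h}.\tag{7}
$$
Take expectations in (6), divide by $k$ and use $\varepsilon^2=1/h$. This gives (3). $\square$

### B.2 Proof of Lemma 5.2

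Iterating (1), without simplifying, expresses $U_tV_t$ as a finite sum of terms
$$
\pm\,\varepsilon^i\lambda_1^j\lambda_2^l\,Z,
$$
where each $Z$ is a product of copies of $U_0,V_0,Q$ and their transposes. The list of terms depends only on $t$. Since (2) is (1) with $\varepsilon$ replaced by $0$, the terms with $i=0$ sum to $N:=\widetilde U_t\widetilde V_t$. Hence $U_tV_t=N+\varepsilon D$, where $N$ and $D$ are both sums of the same kind. Expanding the two losses gives
$$
L_t-\widetilde L_t=\varepsilon^2\cdot\tfrac1k\,\mathbb E\Big[\|N+\varepsilon D\|_F^2-\|N\|_F^2-2\operatorname{tr}(Q^\top D)\Big].
$$

Let $r_t$ be the factor multiplying $\varepsilon^2$. It is a sum of terms $\pm\varepsilon^i\lambda_1^j\lambda_2^l\cdot\frac1k\mathbb E\operatorname{tr}Z$, again from a list depending only on $t$. Here each $Z$ is a $k\times k$ product of matrices of operator norm $1$, so $|\frac1k\operatorname{tr}Z|\le1$. Since also $\varepsilon\le1$, the degree and coefficients of $r_t$ are bounded in terms of $t$.

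When $\lambda_1=\lambda_2=0$, neither trajectory moves, so $r_t(0,0)=0$. $\square$

## C Proofs of the Balancing Corollaries

Parametrize the segment by $\lambda_1=m+z$ and $\lambda_2=m-z$, where $m=\varepsilon\eta/k$ and $|z|\le m$. Then $s=2m$ and $p=m^2-z^2$. A polynomial in $p$ has a strict local minimum at $z=0$ if its derivative at $p=m^2$ is negative, and a strict local maximum if that derivative is positive.

By (3), $\partial_p\widetilde L_1=(2kp+2)/h^2>0$. This proves the claims about $\widetilde L_1$ for both networks.

### C.1 Proof of Corollary 5.4

**Part 1.** It remains to treat $L_1$. Let $E_t=Q-\varepsilon U_tV_t$ and $\kappa=1-\varepsilon s+\varepsilon^2p$. By (1),
$$
U_1V_1=U_0V_0+sE_0+pE_0(R^\top-\varepsilon I),
\qquad\text{so}\qquad E_1=E_0(\kappa I-\varepsilon pR^\top).
$$
For two layers, $Q$ and $R$ are orthogonal and $Q^\top E_0=I-\varepsilon R$. Hence
$$
Q^\top E_1=(\kappa+\varepsilon^2p)I-\varepsilon\kappa R-\varepsilon pR^\top,
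$$
and (7) gives
$$
L_1=(1+\varepsilon^2)\big(\kappa^2+2\varepsilon^2\kappa p+\varepsilon^2p^2\big).
$$
At the balanced point, $p>0$ and $\kappa=(1-\varepsilon m)^2\ge0$. Since $\partial_p\kappa>0$, we get $\partial_pL_1>0$ there.

**Part 2.** By (3),
$$
\partial_p\widetilde L_2=4\varepsilon s\big(2\varepsilon s(1+p)-1\big)+\frac{4(1+p)^3+32p}{h}+\frac{8(1+4p+3p^2)}{h^2}.
$$
At the balanced point, $\varepsilon s=2h^{\alpha-2}$ and $p=h^{2\alpha-3}$, and this expression equals $4h^{\alpha-2}\Phi(h)$. For $1<\alpha\le\frac32$, the function $\Phi$ decreases strictly from $\Phi(1)=46$ to the limit $-2$. The claim follows.

**Part 3.** For two layers, the map $(U,V,Q)\mapsto(V^\top,U^\top,Q^\top)$ preserves the loss and the initial law, and it exchanges $\lambda_1$ and $\lambda_2$ in (1). So $L_t$ is even in $z$. Since $m\le K$, Proposition 5.1 and Lemma 5.2 give
$$
L_t(z)=1-4\varepsilon m\,c_td_t+\varepsilon^2g(z),
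$$
where $g$ is a polynomial whose degree and coefficients are bounded in terms of $t$ and $K$. Both $L_t$ and $c_td_t$ are even in $z$, so $g$ is even too. Therefore $|g(z)-g(0)|\le C_0z^2$ for $|z|\le m$, with $C_0=C_0(t,K)$.

As polynomials in $p$, both $c_t$ and $d_t$ have nonnegative coefficients that do not decrease with $t$. Since $c_2d_2=2+2p$, we have $\partial_p(c_td_t)\ge2$ for $t\ge2$ and $p\ge0$. Moving from $0$ to $z$ lowers $p$ by $z^2$, so
$$
L_t(z)-L_t(0)\ge(8\varepsilon m-C_0\varepsilon^2)z^2=\frac1h\Big(\frac{8\eta}h-C_0\Big)z^2.
$$
Any $C>C_0/8$ makes this positive for $z\neq0$ whenever $\eta\ge Ch$. $\square$

### C.2 Proof of Corollary 5.6

By (3) with $k=1$,
$$
\partial_p\widetilde L_2=4\varepsilon s\big(2\varepsilon s(1+p)-1\big)+\frac{2(1+p)}h+\frac{10+74p+36p^2+4p^3}{h^2}.
$$
At the balanced point, $\varepsilon s=2h^{\alpha-1}$ and $p=h^{2\alpha-1}$, and this expression equals $h^{\alpha-1}\Psi(h)$. For $0<\alpha<\frac23$, every power of $h$ in $\Psi$ has a negative exponent. So $\Psi$ decreases strictly from $\Psi(1)>0$ to the limit $-8$, and the claim follows. $\square$
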